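\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{Embedding a rectilinear Steiner tree with given topology and length restrictions in $O(n\log n)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Keywords:} rectilinear Steiner trees, fixed topology, delay bounds, minimum cost circulations, strongly polynomial algorithms

\begin{abstract}
A tree with $n$ vertices is to be placed in the rectilinear plane at minimum total length. Its terminals have prescribed positions, and every root-terminal path has an upper bound on its length. We give a deterministic combinatorial algorithm that solves this problem exactly, for arbitrary real data, with $O(n\log n)$ arithmetic operations and comparisons. For integral data with $m$-bit coordinates, a variant needs $O(n(m+\log n)^{0.99})$ operations. This is $o(n\log n)$ if the coordinates are polynomially bounded.
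\end{abstract}

\section{Introduction}

An instance of the {\sc Rectilinear Steiner Tree Problem With Given Topology And Length Restrictions} is a tuple $(S,T,r,p,l)$. Here $S$ is a tree with $n$ vertices, $T\subseteq V(S)$ is the set of terminals, and $r\in T$ is the root. Each terminal $t$ has a position $p(t)=(p_x(t),p_y(t))$ and a bound $l_t$, and $p(r)=(0,0)$. An embedding $\pi:V(S)\to\mathbb R^2$ gives the edge $\{v,w\}$ the length $\|\pi(v)-\pi(w)\|_1$. It is \emph{feasible} if it agrees with $p$ on $T$ and the $r$-$t$ path has length at most $l_t$ for every $t\in T$. We look for a feasible embedding that minimizes
\[
 c(\pi)=\sum_{\{v,w\}\in E(S)}\|\pi(v)-\pi(w)\|_1 .
\]
In chip design this models the shortening of a repeater tree whose sinks have to receive a signal in time.

Oh, Pyo and Pedram \cite{OPP} treated fixed topologies with delay bounds by linear programming. Ma{\ss}berg \cite{Mas} proved that integral instances have half-integral optima. He also gave a combinatorial algorithm with running time $O(mn^3)$, where all coordinates are integers of absolute value below $2^m$. Held and Rockel \cite{HR} found a minimum cost flow formulation, and with it the first strongly polynomial algorithm.

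On a flow formulation of linear size, Orlin's algorithm \cite{Orl} takes $O(n^2\log^2n)$ time. For integral data, one can instead use the algorithm of Dong and Ye \cite{DY} for networks of bounded treewidth, or the recent algorithm \cite{NL} for general networks. These are randomized and take expected time $n(m+\log n)^{O(1)}$. The deterministic algorithm of \cite{BCK} takes $n^{1+o(1)}$ time for polynomially bounded data.

We solve the problem deterministically in $O(n\log n)$ time, independently of the size of the numbers (Theorem~\ref{thm:main}). For integral instances we also obtain the bound $O(n(m+\log n)^{0.99})$ (Theorem~\ref{thm:int}). As in \cite{Mas}, an arithmetic operation or a comparison counts as one step. The hidden constants are very large, and we make no claim about practical performance.

In Section~\ref{sec:net} we derive a flow formulation, an idea due to Held and Rockel, and transform it so that the square roots of the capacities sum to $O(n)$. Section~\ref{sec:main} shows how to halve the distance of a circulation's cost from the optimum, up to a small error. The time is linear in a weight to which only arcs of significant reduced cost contribute their capacity. In Section~\ref{sec:dp} we use dynamic programming to compress parts of the network in which all cycles have nearly zero cost. Section~\ref{sec:alg} combines these tools.

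Several ingredients come from earlier work. We use tree partitions in the manner of Frederickson \cite{Fre}, shortcuts in tree decompositions as in \cite{CZ}, and the mimicking networks of Hagerup et al.\ \cite{HKNR}. Fixing arcs of large reduced cost goes back to Tardos \cite{Tar}, and charging the work of a scaling algorithm to eliminated elements appears in \cite{Orl}. The recursion of Section~\ref{sec:main} is modelled on recursive preconditioning \cite{ST} and iterative refinement \cite{AKPS}.

\section{Building the Network}\label{sec:net}

Trees have vertices and edges, while networks have nodes and arcs. An arc $a$ has a real cost $\kappa_a$ and integral bounds $\lambda_a\le u_a$. Its \emph{range} is $u_a-\lambda_a$. Flows and circulations always respect the bounds. For a potential $q$ on the nodes, the reduced cost of $a=(v,w)$ is $\kappa^q_a=\kappa_a+q(v)-q(w)$.

We use the standard facts on flows \cite{Sch}, among them integrality and the following \emph{conformal decomposition}. The difference $y'-y$ of two integral flows is a sum of unit flows on simple paths and cycles. The paths lead from nodes where the net outflow grows to nodes where it drops. Adding any subfamily to $y$ respects the bounds, and the number of members using an arc is at most its range. Small flow problems are solved by a strongly polynomial algorithm such as \cite{Orl}.

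Placing every Steiner point at its nearest terminal ancestor minimizes all root-terminal path lengths at once. So feasibility can be tested in linear time, and we assume it from now on. We replace each vertex with more than two children by several copies, joined by \emph{rigid} edges that are required to have length zero. The tree still has $O(n)$ vertices.

The network $G_0$ has four nodes $v_1,\dots,v_4$ for each vertex $v$. All its lower bounds are zero. It has the following uncapacitated arcs.
\begin{itemize}
\item For an edge from $v$ to a child $w$, there are the \emph{tree arcs} $(w_1,v_1)$, $(w_2,v_2)$, $(v_3,w_3)$, $(v_4,w_4)$ of cost $0$. For a rigid edge we also add their reverses, at cost $0$.
\item For a terminal $t$, there are arcs $(t_2,t_1)$, $(t_1,t_2)$, $(t_3,t_4)$, $(t_4,t_3)$ of costs $p_x(t)$, $-p_x(t)$, $p_y(t)$, $-p_y(t)$. If $l_t<\infty$, there is also an arc $(t_4,t_2)$ of cost $(l_t-p_x(t)-p_y(t))/2$.
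\item There are arcs $(r_2,r_4)$ and $(r_4,r_2)$ of cost $0$.
\end{itemize}
In addition, every tree arc gets an oppositely directed \emph{unit arc} of capacity $1$ and cost $0$. The arcs of an edge \emph{belong} to its lower end, and the other arcs belong to their terminal. A \emph{shortcut} is an additional arc whose cost equals that of some path of uncapacitated arcs from its tail to its head.

\begin{lemma}\label{lem:dual}
Let $G^+$ arise from $G_0$ by adding uncapacitated shortcuts. Let $x$ be a circulation in $G^+$, and let $q$ give all residual arcs of $x$ nonnegative reduced cost. Then
\[
 \pi_q(v)=\bigl(q(v_1)-q(v_2),\ q(v_4)-q(v_3)\bigr)
\]
is an optimal embedding, and $c(\pi_q)=-\kappa(x)$.
\end{lemma}
\begin{proof}
Call a potential $q'$ \emph{admissible} if all uncapacitated arcs have nonnegative reduced cost. Let $\Lambda(q')$ be the sum of the reduced costs of the tree arcs.

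For admissible $q'$, the embedding $\pi_{q'}$ agrees with $p$ on $T$ and gives rigid edges length zero. The length of an edge is at most the sum of the reduced costs of its four tree arcs. Along the $r$-$t$ path these sums add up to
\[
 2\bigl(q'(t_2)-q'(t_4)\bigr)+p_x(t)+p_y(t)\le l_t .
\]
So $\pi_{q'}$ is feasible and $c(\pi_{q'})\le\Lambda(q')$. Conversely, take a feasible $\pi$, and let $q'(v_1)$, $q'(v_2)$, $-q'(v_3)$, $-q'(v_4)$ be the total distances that the $r$-$v$ path travels right, left, up and down. Then $q'$ is admissible and $\Lambda(q')=c(\pi)$.

Every admissible $q'$ satisfies $\kappa(x)=\sum_a\kappa^{q'}_ax_a\ge-\Lambda(q')$. The potential $q$ is admissible and attains equality, because arcs of positive reduced cost are empty and arcs of negative reduced cost are saturated. Hence $q$ minimizes $\Lambda$. \qed
\end{proof}

Next we describe how trees are partitioned. Let $\Theta$ be a rooted tree in which every vertex has at most two children. A \emph{region} is a connected set of vertices that is left by at most three edges. Suppose that some regions, including $\Theta$ itself, are declared \emph{bad}. We scan the vertices bottom-up. Let $A_\theta$ consist of $\theta$ and the sets $A_{\theta'}$ of its unmarked children $\theta'$. We mark $\theta$
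\begin{enumerate}
\item[(i)] if two of its child subtrees contain marked vertices, or else
\item[(ii)] if $A_\theta$ is bad.
\end{enumerate}
By induction, at most two edges leave $A_\theta$ unless (i) applies. The \emph{parts} are the single marked vertices and the components of the unmarked vertices.

\begin{lemma}\label{lem:part}
For some $j\ge1$ there are $j$ disjoint bad regions and at most $6j$ parts. Every part is a region, and no unmarked part is bad. After contracting the parts, every vertex still has at most two children.
\end{lemma}
\begin{proof}
Let $j$ vertices be marked by (ii). Their sets $A_\theta$ are disjoint, and $j\ge1$ since $\Theta$ is bad. A vertex marked by (i) has such a vertex in both child subtrees, so (i) applies at most $j-1$ times. An unmarked part equals $A_\theta$ for its top vertex $\theta$, which is the root or a child of a marked vertex. At most one edge leaves this part downwards. The number of parts is at most $3(2j-1)+1$. \qed
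\end{proof}

A \emph{hierarchy} of $S$ is obtained by splitting $S$ at an edge and continuing in both halves until single vertices remain. The vertex sets that occur are called \emph{pieces}. They form a binary tree.

\begin{lemma}\label{lem:hier}
In $O(n\log\log n)$ time we can find a hierarchy with the following properties. At most four edges leave any piece $X$, the subtree below $X$ has depth $O(\log|X|)$, and for every $s\ge1$ only $O(n/s)$ pieces have more than $s$ vertices.
\end{lemma}
\begin{proof}
All degrees are at most three. So a piece with four leaving edges has an edge with two of them on either side, and we split there. Any other piece is split into halves of at most $3/4$ of its size. No piece gets more than four leaving edges, and two consecutive splits reduce the size by a factor of at least $4/3$. Thus a vertex lies in at most two pieces with size in $(s,4s/3]$. The three properties follow, and the time is $O(n\log n)$.

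To be faster, first apply Lemma~\ref{lem:part}, calling a region bad if it has more than $\log_2n$ vertices. Run the above procedure on the contracted tree, which has $O(n/\log n)$ vertices, and then inside each part. A piece of the first stage with more than $s$ vertices contains more than $s/\log_2 n$ parts, so there are still $O(n/s)$ such pieces. The other two properties are clearly preserved. \qed
\end{proof}

Fix the constants $b=2^{2^{61}}$ and $B=60^2$. A \emph{tree network} is a network with finite bounds, together with a rooted tree $\Theta$ as above, such that the following holds.
\begin{itemize}
\item Each $\theta\in\Theta$ has a \emph{bag} of at most $b$ nodes. The bags containing a given node form a subtree, and adjacent bags share at most $20$ nodes.
\item Each arc is \emph{owned} by one vertex of $\Theta$, whose bag contains both its ends.
\end{itemize}
We identify a region $A$ with the network formed by its bags and arcs. Its \emph{boundary} $\partial A$ consists of those of its nodes that also lie in a bag outside $A$, so $|\partial A|\le60$. The other nodes of $A$ are \emph{inner} nodes. A flow in $A$ is conserved at the inner nodes.

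We define a tree network $G$ on the hierarchy of Lemma~\ref{lem:hier}. The bag of a piece $X$ contains $v_1,\dots,v_4$ if $v$ is the upper end of an edge that leaves or splits $X$, or if $X=\{v\}$. These are at most $20$ nodes. The pieces left or split by an edge $\{v,w\}$ form the path from $\{v\}$ to $\{w\}$ in the hierarchy, which gives the subtree condition.

The piece $\{v\}$ owns the unit arcs belonging to $v$. Moreover, each piece $X$ owns a shortcut $(s,t)$ with bounds $0$ and $8|X|$ for any two distinct nodes $s,t$ of its bag. Its cost is that of a cheapest $s$-$t$ path of uncapacitated arcs belonging to vertices of $X$. If there is no such path, the shortcut is omitted. There are no other arcs in $G$. The shortcuts of $X$ are computed from those of its two halves in constant time. By Lemma~\ref{lem:hier},
\begin{equation}\label{eq:light}
 \sum_{a\in G}\sqrt{u_a}=O(n),\qquad \sum_{a\in G}u_a=O(n\log n).
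\end{equation}
From now on, $G^+$ is $G_0$ together with uncapacitated versions of these shortcuts.

\begin{lemma}\label{lem:cap}
An optimal circulation of $G$ is optimal in $G^+$.
\end{lemma}
\begin{proof}
An admissible potential exists, so $G_0$ and $G^+$ have the same finite optimum, and no cycle of uncapacitated arcs is negative. Take an integral optimum of $G_0$. After dropping such cycles, its flow on the uncapacitated arcs consists of simple paths. Each leads from the head of a saturated unit arc to the tail of one, and each unit arc serves at most once in either role.

Say that such a path $P$ \emph{visits} the pieces containing a vertex to which one of its two unit arcs belongs. Replace each arc of $P$ in a visited single-vertex piece by the corresponding shortcut of that piece. Every other arc of $P$ lies in a maximal unvisited piece $Y$. Both ends of a maximal subpath in $Y$ are incident with arcs outside $Y$. Hence they lie in the bag of the parent of $Y$, and we replace the subpath by a shortcut of this parent.

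The cost does not increase. The path $P$ now uses only shortcuts of visited pieces, each at most once. A piece $X$ is visited by at most $2\cdot4|X|$ paths, so we have obtained a circulation of $G$. \qed
\end{proof}

\section{Main section}\label{sec:main}

Let $H$ be a tree network with total range $U$ and optimal cost $\opt(H)$. Let its tree be partitioned into regions with at most $\nu$ nodes each, such that the contracted tree has at most two children per vertex. For a region $A$ and $\xi_A\in\mathbb R^{\partial A}$, let $\Phi_A(\xi_A)$ be the minimum cost of a flow in $A$ with net outflow $\xi_A$, or $\infty$ if there is none. This function is convex.

A \emph{state} is a family $\xi=(\xi_A)$ that sums to zero at each node and has finite cost $\sum_A\Phi_A(\xi_A)$. A circulation induces a state of no greater cost. An integral state is realized by an integral circulation of the same cost. The \emph{gap} of a state or circulation is its cost minus $\opt(H)$.

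\begin{lemma}\label{lem:round}
A state can be turned into an integral state of no greater cost, using $O(1)$ evaluations of $\Phi_A$ at integral vectors and $O(1)$ further steps per region $A$.
\end{lemma}
\begin{proof}
For an edge $e$ of the contracted tree and a node $v$ shared across $e$, let $z_{e,v}$ be the sum of $\xi_A(v)$ over the regions below $e$. The numbers on the edges at $A$ determine $\xi_A$. Give each region its own copies of its nodes. Join the two copies of $v$ at $e$ by a downward arc of cost zero with bounds $\lfloor z_{e,v}\rfloor$ and $\lceil z_{e,v}\rceil$. The state is realized by a fractional circulation in this network. By integrality, some way of rounding each $z_{e,v}$ up or down does not increase the cost. There are at most $2^{20}$ choices per edge, so dynamic programming on the contracted tree finds the best rounding. \qed
\end{proof}

Given an integral state $\xi$ and a tolerance $\eta\ge0$, we define the \emph{coarse network} $H'$. Its tree is the contracted tree, and the bag of $A$ is $\partial A$. For each ordered pair $s\ne t$ in $\partial A$ put
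\[
 F(\delta)=\Phi_A\bigl(\xi_A+\delta(\chi_s-\chi_t)\bigr)-\Phi_A(\xi_A),
 \qquad \sigma(\delta)=F(\delta)-F(\delta-1),
\]
where $\chi_s,\chi_t$ are unit vectors. Let $Q$ be the largest integer with $F(Q)<\infty$. If $Q=0$, the pair gets no arcs. Otherwise $\sigma(1)\le\dots\le\sigma(Q)$. Put $h=\lceil Q/2\rceil$, and let $g$ be the first member of the sequence $\min\{2^i,h\}$, $i=0,1,\dots$, with
\begin{equation}\label{eq:test}
 \sigma(h)-\sigma(g)\le2\nu\eta .
\end{equation}
The \emph{breakpoints} are $0$, the members of the sequence up to $g$, and $h$. For any two consecutive breakpoints $\delta'<\delta''$, the vertex $A$ owns an arc $(s,t)$ with bounds $0$ and $\delta''-\delta'$ and cost $\sigma(\delta'')$. There are at most $B$ pairs, and $Q$ is at most the total range of $A$. So $H'$ is a tree network with total range at most $BU$.

\begin{lemma}\label{lem:coarse}
The coarse network has the following properties.
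\begin{enumerate}
\item[(a)] $\opt(H')\le-\gap(\xi)/2+\nu\eta U$.
\item[(b)] From an integral circulation $z$ of $H'$, one application of Lemma~\ref{lem:round} yields an integral state with gap at most $\gap(\xi)+\kappa(z)/B$.
\item[(c)] Let $q$ be a potential and $R$ an integer such that the arcs of $A$ with $|\kappa^q_a|>\eta$ have total range at most $R$. Then for every pair in $\partial A$ we have $g\le2R+1$, and the coarse arcs of this pair with $|\kappa^q_a|>\nu\eta$ have total range at most $2R+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let the integral circulation $x$ realize $\xi$, and let $x^*$ be an integral optimum. In each region, decompose $x^*-x$ conformally. The cycles have nonnegative cost, since $x$ is optimal for $\xi_A$. If $\delta$ of the paths lead from $s$ to $t$, then $\delta\le Q$ and their total cost is at least $F(\delta)$. So the values $F(\delta)$, over all regions and pairs, sum to at most $-\gap(\xi)$. The numbers $\delta$ sum to at most $U$.

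For each pair send $\delta/2\le h$ units through its coarse arcs, filling them in order. This is a fractional circulation of $H'$. The $i$-th half unit uses an arc with $\delta'\le(i-1)/2$. If $\delta''\le g$, then $\delta''\le\max\{1,2\delta'\}\le i$, and the arc costs at most $\sigma(i)$. Otherwise $\delta'=g$, and by (\ref{eq:test}) the arc costs at most $\sigma(i)+2\nu\eta$. The pair therefore contributes at most $F(\delta)/2+\nu\eta\delta$. Summing gives (a).

(b) If the arcs of a pair carry $z_{st}$ units in total, they cost at least $\sigma(1)+\dots+\sigma(z_{st})=F(z_{st})$. The vectors
\[
 \xi_A+\frac1B\sum_{s,t}z_{st}(\chi_s-\chi_t)
\]
sum to zero at each node. By convexity they form a state whose cost exceeds that of $\xi$ by at most $\kappa(z)/B$. Now round it.

(c) If $Q\le2R+1$, then $h\le R+1$ and there is nothing to prove. Let $Q\ge2R+2$. We claim that
\begin{equation}\label{eq:flat}
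 |\sigma(\delta)+q(s)-q(t)|\le\nu\eta\qquad\text{for all integers }\delta\text{ with } R<\delta\le Q-R .
\end{equation}
Let $y_i$ be an integral flow attaining $F(i)$. A conformal decomposition of $y_Q-y_{\delta-1}$ contains more than $R$ paths from $s$ to $t$. One of them uses only arcs with $|\kappa^q_a|\le\eta$, and adding it to $y_{\delta-1}$ proves the upper bound. Likewise $y_\delta-y_0$ contains such a path, and subtracting it from $y_\delta$ proves the lower bound.

We have $R<h\le Q-R$. By (\ref{eq:flat}), the first member of the sequence that exceeds $R$ satisfies (\ref{eq:test}). Hence $g\le2R+1$. The arcs up to the breakpoint $g$ have total range $g$. The remaining arc, if there is one, has cost $\sigma(h)$, and (\ref{eq:flat}) applies to it. \qed
\end{proof}

We say that $H$ has \emph{$\eta$-weight at most $W$} if there are a potential $q$ and integers $R_\theta\ge0$ with $\sum_\theta\sqrt{1+R_\theta}\le W$ such that, for every vertex $\theta$ of its tree,
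\begin{itemize}
\item the arcs owned by $\theta$ with $|\kappa_a^q|>\eta$ have total range at most $R_\theta$, and
\item $\theta$ owns at most $b^2\log_2(2+R_\theta)$ arcs.
\end{itemize}
The next algorithm is given neither $q$ nor the numbers $R_\theta$. This is essential, because in Section~\ref{sec:alg} they will be defined by the future course of the computation.

\begin{theorem}\label{thm:half}
There are an integer constant $\alpha\ge1$ and an algorithm with the following properties. Its input is a tree network $H$ with $N$ tree vertices and total range $U$, an integral circulation $x$, and $\eta\ge0$. It returns an integral circulation $x'$ with
\[
 \gap(x')\le\gap(x)/2+N^\alpha\eta U .
\]
If $H$ has $\eta$-weight at most $W$, it takes $O(\sqrt{NW})\subseteq O(W)$ time.
\end{theorem}
\begin{proof}
Put $k=384B^3$ and $\nu=bk$, and choose $\alpha$ with $2^\alpha\ge8\nu B$. If $N\le k$, solve the problem exactly. Otherwise apply Lemma~\ref{lem:part}, calling a region bad if it has more than $k$ vertices. This gives $N'\le6N/k\le N/2$ regions. Starting from the state of $x$, repeat the following step $4B$ times: build $H'$, call the algorithm recursively on $H'$ with the zero circulation and tolerance $\nu\eta$, and apply Lemma~\ref{lem:coarse}(b) to the result $z$. Finally realize the state by a circulation.

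Put $E=(N/2)^\alpha\nu\eta BU$. By induction and Lemma~\ref{lem:coarse}(a),
\[
 \kappa(z)\le\opt(H')/2+E\le-\gap(\xi)/4+2E .
\]
So one step leads to a gap of at most $(1-\frac1{4B})\gap(\xi)+2E/B$. After $4B$ steps the gap is at most $\gap(x)/2+8E$, and $8E\le N^\alpha\eta U$.

For the running time put $R_A=\sum_{\theta\in A}R_\theta$. A region $A$ has $O(\log(2+R_A))$ arcs. By Lemma~\ref{lem:coarse}(c), we solve $O(\log(2+R_A))$ flow problems on it, including one maximum flow problem for each value $Q$. The work for $A$ is thus polynomial in $\log(2+R_A)$, and hence $O((1+R_A)^{1/4})$. By the Cauchy--Schwarz inequality, the work outside the recursive calls is
\[
 O\Bigl(\sum_\theta(1+R_\theta)^{1/4}\Bigr)=O(\sqrt{NW}).
\]
The same bound covers the case $N\le k$.

By Lemma~\ref{lem:coarse}(c), the vertex $A$ of $H'$ owns at most $B(\log_2(2R_A+1)+3)$ arcs. The potential $q$ and the numbers $B(2R_A+1)$ therefore show that $H'$ has $\nu\eta$-weight at most
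\[
 \sum_A\sqrt{2B(1+R_A)}\le BW .
\]
Since $4B\sqrt{N'\cdot BW}\le\frac12\sqrt{NW}$, the time bound follows by induction. \qed
\end{proof}

\section{Dynamic programming}\label{sec:dp}

In this section every tree vertex owns $O(1)$ arcs. An arc is \emph{free} if its range is positive. We describe a region $A$ by a \emph{summary} of constant size, which has two components.

The first component records which flows are possible. For $Y\subseteq\partial A$ let
\[
 f_A(Y)=\min_Z\Bigl(\sum_{a\text{ leaves }Z}u_a-\sum_{a\text{ enters }Z}\lambda_a\Bigr),\qquad
 w_A(Y)=\min_Z\sum_{a\text{ crosses }Z}(u_a-\lambda_a),
\]
where $a$ runs over the arcs of $A$, and $Z$ over the node sets of $A$ with $Z\cap\partial A=Y$. By Hoffman's circulation theorem \cite{Sch}, a vector $\xi_A$ with sum zero is the net outflow of a flow in $A$ if and only if $\sum_{v\in Y}\xi_A(v)\le f_A(Y)$ for all $Y$.

A \emph{contraction} $A^\circ$ of $A$ is obtained by identifying nodes, but never two boundary nodes, deleting loops, and merging equally directed parallel arcs by adding their bounds. It must have at most $b$ nodes and the same functions $f$ and $w$ as $A$. This is the construction of \cite{HKNR}, except that we also preserve $w$.

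The second component records costs. Allow each free arc $a$ to be traversed forwards at cost $\kappa_a$ and backwards at cost $-\kappa_a$. A \emph{pattern} is a set of traversals in which all in- and outdegrees are at most one, and in which they agree at every inner node. For each choice of degrees on $\partial A$, the summary stores the maximum cost of a pattern. Let $\gamma(A)\ge0$ be the maximum cost of a pattern whose in- and outdegrees agree everywhere. It is monotone in $A$, and every cycle of free arcs of $A$ has absolute cost at most $\gamma(A)$. In particular:
\begin{equation}\label{eq:forest}
 \parbox{0.85\textwidth}{If $\kappa^q$ vanishes on a maximal forest of free arcs of $A$, then $|\kappa^q_a|\le\gamma(A)$ for all free arcs $a$ of $A$.}
\end{equation}

\begin{lemma}\label{lem:sum}
Let a region $A$ consist of a vertex $\theta$ and at most two regions whose top vertices are children of $\theta$. From summaries of these regions, a summary of $A$ can be computed in constant time.
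\end{lemma}
\begin{proof}
The smaller regions meet the rest of the network only in their boundaries. So the pattern table is obtained by trying all combinations of their entries and of traversals of the arcs of $\theta$.

For the same reason, gluing their contractions to the bag and arcs of $\theta$ gives a network of constant size with the functions $f_A$ and $w_A$. In it, choose one minimizer $Z$ for each of the at most $2^{61}$ values of these functions. Identify the nodes that no chosen set separates. At most $b$ nodes remain, and the boundary nodes stay distinct. No minimum changes, since the chosen sets survive. \qed
\end{proof}

Each arc of a contraction keeps pointers to the $O(1)$ arcs merged into it in this step. By following pointers to arcs of positive range, we can list the original free arcs that it represents. The time per listed arc is proportional to the depth of the tree.

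\begin{lemma}\label{lem:phi}
Let $A$ have at most $M$ nodes, and let $\gamma(A)\le\tau$. There is a potential $\varphi_A$ on $A$ with $|\kappa_a^{\varphi_A}|\le3M\tau$ for all free arcs, whose values on $\partial A$ can be read from the summary in constant time.
\end{lemma}
\begin{proof}
Two boundary nodes $s,t$ are connected by free arcs exactly if some pattern consists of an $s$-$t$ path and cycles. The table shows whether this is the case. In each component of the free arcs that meets $\partial A$, choose a boundary node $s$ and put $\varphi_A(s)=0$. For its other boundary nodes $t$, let $\varphi_A(t)$ be the maximum cost of such a pattern. Take a potential $\psi$ as in (\ref{eq:forest}) that vanishes at the chosen nodes. A pattern has at most $M$ traversals, so $|\varphi_A(t)-\psi(t)|\le M\tau$. Put $\varphi_A=\psi$ on the inner nodes. \qed
\end{proof}

We also need two standard computations, see \cite{HKNR,CZ}.

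\begin{lemma}\label{lem:lin}
In time linear in the size of the tree we can find
\begin{enumerate}
\item[(a)] an integral circulation, if one exists;
\item[(b)] a potential with nonnegative reduced costs, for any digraph without negative cycles that has $O(1)$ arcs assigned to each bag. Its values are sums of arc costs.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compute contractions of all full subtrees bottom-up. Then proceed top-down. At each vertex, find an integral flow with the prescribed net outflow in the glued network of Lemma~\ref{lem:sum}. It prescribes feasible net outflows for the child subtrees.

(b) Add a source to all bags, with an arc of cost zero to every node. A bottom-up pass computes the distances between the nodes of each bag within its subtree. A top-down pass turns these into distances in the whole digraph. Take the distances from the source. \qed
\end{proof}

\section{An $O(n\log n)$ time algorithm}\label{sec:alg}

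We return to the network $G$, whose tree $\Theta$ has depth $O(\log n)$. Let $M\ge12$ be an integer of order $n\log n$ that bounds the number of nodes, the number of tree vertices and the total range. Put $\beta=\alpha+8$.

To \emph{fix} a free arc means to set one of its bounds equal to the other. We fix arcs in rounds, always retaining an optimal circulation, and we maintain the summaries of all full subtrees of $\Theta$. Let $\Gamma=\gamma(\Theta)$. If $\Gamma=0$, all remaining circulations have the same cost, and we finish by Lemma~\ref{lem:lin}(a). Otherwise we put
\[
 \tau=\Gamma/M^{\beta},\qquad \eta=4M^2\tau,\qquad \varepsilon=M^{\alpha+4}\tau
\]
and perform the following \emph{round}.

\begin{enumerate}
\item Apply Lemma~\ref{lem:part}, calling a region $A$ bad if $\gamma(A)>\tau$.
\item Build a tree network $H$ on the contracted tree. Marked vertices keep their bags and arcs. An unmarked part $A$ is replaced by its contraction $A^\circ$, in which an arc $(v,w)$ gets the cost $\varphi_A^\circ(w)-\varphi_A^\circ(v)$. Here $\varphi_A^\circ$ equals $\varphi_A$ on $\partial A$ and is zero elsewhere.
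\item Find an integral circulation of $H$. Apply Theorem~\ref{thm:half} with tolerance $\eta$, $O(\log M)$ times, to obtain an integral circulation $x$ with $\gap(x)\le\varepsilon$.
\item Find a potential under which all residual arcs of $x$ have reduced cost at least $-\varepsilon$. Let $\rho_e$ be the reduced cost of the arc $e$ of $H$.
\item If $\rho_e>2M\varepsilon$, fix the free arcs of $G$ represented by $e$ at their lower bounds. If $\rho_e<-2M\varepsilon$, fix them at their upper bounds. Then update the summaries.
\end{enumerate}

\begin{lemma}\label{lem:correct}
Steps 3 and 4 can be carried out. A round retains every integral optimal circulation, and afterwards $\gamma(\Theta)\le\Gamma/M$.
\end{lemma}
\begin{proof}
Define costs $\hat\kappa$ on $G$ by $\hat\kappa_{(v,w)}=\varphi_A(w)-\varphi_A(v)$ in each unmarked part $A$, and by $\hat\kappa=\kappa$ elsewhere. By Lemma~\ref{lem:phi}, $|\hat\kappa_a-\kappa_a|\le3M\tau$ on free arcs. So any two circulations $y,y'$ of the current network $G$ satisfy
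\begin{equation}\label{eq:pert}
 |\hat\kappa(y-y')-\kappa(y-y')|\le3M^2\tau .
\end{equation}
A flow with net outflow $\xi_A$ costs $-\sum_{v\in\partial A}\varphi_A(v)\xi_A(v)$, both in $A$ under $\hat\kappa$ and in $A^\circ$. Thus a circulation $y$ of $G$ has an image $y^\circ$ in $H$ of cost $\hat\kappa(y)$, obtained by adding the flows on merged arcs. Conversely, since $f_A$ is preserved, every circulation of $H$ has the same cost as some circulation of $G$ under $\hat\kappa$.

Two integral circulations of $G$ differ by at most $M$ cycles of free arcs. By (\ref{eq:pert}), the initial gap in Step~3 is therefore at most $M\Gamma+3M^2\tau\le2M^{\beta+1}\tau$. The error term in Theorem~\ref{thm:half} is at most $4M^{\alpha+3}\tau$. After $O(\log M)$ calls the gap is at most three times this bound, and hence at most $\varepsilon$.

Every simple residual cycle of $x$ can carry one unit, so it costs at least $-\varepsilon$. Adding $\varepsilon$ to the cost of each residual arc thus removes all negative cycles, and Lemma~\ref{lem:lin}(b) provides a potential $q$ for Step~4.

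Let $y$ be an integral optimum of $G$. By (\ref{eq:pert}), the cost of $y^\circ$ exceeds that of $x$ by at most $3M^2\tau\le\varepsilon$, that is,
\[
 \sum_e\rho_e(y^\circ_e-x_e)\le\varepsilon .
\]
Each term is at least $-\varepsilon|y^\circ_e-x_e|$, so the negative terms sum to at least $-M\varepsilon$. If $\rho_e>2M\varepsilon$, then $x_e=\lambda_e$ by Step~4, and $y^\circ_e\ge\lambda_e+1$ would make the sum larger than $M\varepsilon$. Hence $y^\circ_e=\lambda_e$, and $y$ is at the lower bound on every arc represented by $e$. The case $\rho_e<-2M\varepsilon$ is symmetric. So $y$ is retained.

Finally, define a potential on $G$. A node $v$ of an unmarked part $A$ with image $v^\circ$ gets the value $q(v^\circ)-\varphi^\circ_A(v^\circ)+\varphi_A(v)$, and every other node keeps its value $q(v)$. On boundary nodes the formula gives $q(v)$, so this is well defined. The reduced $\hat\kappa$-cost of an arc is $\rho_e$ if it is represented by $e$, and zero if it became a loop. Every arc that remains free thus has reduced $\kappa$-cost of absolute value at most $2M\varepsilon+3M\tau\le3M\varepsilon$. Afterwards, therefore,
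\[
 \gamma(\Theta)\le3M^2\varepsilon\le M^{\alpha+7}\tau=\Gamma/M ,
\]
as claimed. \qed
\end{proof}

Since $\gamma(\Theta)$ decreases, each round fixes an arc, and the algorithm terminates. For a given round, let $D$ be the set of arcs fixed in this round or in the following $\beta-1$ rounds, as far as they take place. Below, $u_a$ denotes the original capacity of $a$.

\begin{lemma}\label{lem:time}
The round takes $O\bigl(\log n\cdot\sum_{a\in D}\sqrt{u_a}\bigr)$ time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:correct}, we have $\gamma(\Theta)\le\tau$ once the arcs of $D$ are fixed. This has two consequences for the network at the start of the round. First, every bad region contains an arc of $D$. Second, by (\ref{eq:forest}) there is a potential $q^*$ with $|\kappa^{q^*}_a|\le\tau$ for all free arcs $a\notin D$.

The vertices whose full subtree is bad form a subtree $\Theta^*$ containing the root, and we find it top-down. The full subtrees of its leaves are disjoint, so $\Theta^*$ has at most $|D|$ leaves and $O(|D|\log n)$ vertices. A vertex $\theta\notin\Theta^*$ is never marked, and $A_\theta$ is its full subtree, whose summary is stored. Hence Step~1 only has to scan $\Theta^*$, at constant cost per vertex by Lemma~\ref{lem:sum}. The scan also yields the summaries of the unmarked parts. By Lemma~\ref{lem:part} there are at most $6|D|$ parts. So Steps~2 and~4 and the initial circulation take $O(|D|)$ time. Step~5 takes $O(|D|)$ time plus $O(\log n)$ per fixed arc.

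It remains to show that $H$ has $\eta$-weight $O(\sum_{a\in D}\sqrt{u_a})$. For a part $A$, let $u(D\cap A)$ be the total capacity of its arcs in $D$. We use the potential $q^*$ on the bags of marked vertices and on all boundaries. At a marked vertex, every free arc with absolute reduced cost above $\eta$ then lies in $D$.

Now let $A$ be an unmarked part. Divide $\partial A$ into classes according to connectivity by free arcs of $A$ outside $D$. Along such an arc, $q^*-\varphi_A$ changes by at most $\tau+3M\tau\le4M\tau$. So it varies by at most $\eta$ within a class. Each class $Y$ satisfies $w_A(Y)\le u(D\cap A)$. Because the contraction preserves $w$, there is a cut of at most this range in $A^\circ$ that separates $Y$ from $\partial A\setminus Y$.

Delete these at most $60$ cuts. Each remaining component of $A^\circ$ meets at most one class. Choose the potential on its inner nodes so that its difference from $\varphi_A^\circ$ is constant on them. If the component has boundary nodes, take as this constant the value of $q^*-\varphi_A$ at one of them. Then every undeleted arc has absolute reduced cost at most $\eta$.

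We may thus take $R_A=60\,u(D\cap A)$ for every part. Each vertex of the contracted tree owns at most $b^2$ arcs, and
\[
 \sum_A\sqrt{1+R_A}\le6|D|+\sqrt{60}\sum_{a\in D}\sqrt{u_a} .
\]
Theorem~\ref{thm:half} now gives the bound for Step~3. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every instance with $n$ vertices and real positions and length restrictions, a deterministic combinatorial algorithm finds an optimal embedding in the rectilinear plane, or detects infeasibility, with $O(n\log n)$ arithmetic operations and comparisons. The algorithm is strongly polynomial. For integral instances the embedding is half-integral.
\end{theorem}
\begin{proof}
Test feasibility, build $G$ and its summaries, and perform rounds until $\Gamma=0$. By Lemma~\ref{lem:correct}, the final circulation is optimal in $G$. An arc belongs to the set $D$ of at most $\beta$ rounds. By Lemma~\ref{lem:time} and (\ref{eq:light}), all rounds together take
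\[
 O\Bigl(\beta\log n\sum_{a\in G}\sqrt{u_a}\Bigr)=O(n\log n)
\]
time. By Lemma~\ref{lem:cap}, the circulation has no negative residual cycle in $G^+$. The arcs of $G_0$ fit into the bags of the single-vertex pieces. So Lemma~\ref{lem:lin}(b) yields a potential $q$ in linear time, and $\pi_q$ is optimal by Lemma~\ref{lem:dual}. For integral instances all costs, and hence all values of $q$, are half-integral.

The recursion in Theorem~\ref{thm:half} has depth $O(\log n)$. At each level the total range grows by a constant factor, and each new cost $\sigma(\delta)$ is the cost of a shortest residual path, which has $O(1)$ arcs. Thus all arc bounds are polynomially bounded, and all costs are combinations of the costs of $G_0$ with polynomially bounded integer coefficients. The tolerances are such combinations divided by $M^\beta$. For rational input all numbers therefore have polynomial size. \qed
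\end{proof}

For integral instances with short coordinates, we can do without the rounds and tabulate small regions instead.

\begin{theorem}\label{thm:int}
Let all positions and all finite length restrictions of a feasible instance be integral, and let all coordinates have absolute value below $2^m$. Then an optimal half-integral embedding can be computed deterministically in $O(n(m+\log n)^{0.99})$ steps.
\end{theorem}
\begin{proof}
Put $L=m+\log_2n$ and $K=\lceil L^{1/23}\rceil$. If $L\ge\log_2^2n$, we use Theorem~\ref{thm:main}. So we may assume $K<n$.

Partition the tree of $G$ as follows. The full subtree of each maximal piece with at most $K$ vertices is one region. Each larger piece is a region by itself. By Lemma~\ref{lem:hier} there are $O(n/K)$ regions. A region $A$ of the first kind has at most $20$ boundary nodes, $O(K)$ arcs and total range $O(K\log K)$. We tabulate $\Phi_A$ on the $O((K\log K)^{20})$ integral vectors where it can be finite. An entry takes $O(K^2\log^2K)$ time \cite{Orl}, so all tables take $O(nK^{22})$ time. After this, every $\Phi_A$ can be evaluated at an integral vector in constant time.

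Start with the zero state and repeat the following step. Build the coarse network $H'$ with $\eta=0$, finding each value $Q$ by binary search. Apply Theorem~\ref{thm:half} to $H'$ and its zero circulation with tolerance $0$. Then apply Lemma~\ref{lem:coarse}(b). By Lemma~\ref{lem:coarse}(a), the step multiplies the gap by at most $1-1/(4B)$.

Let $R_A$ be the total range of $A$. By Lemma~\ref{lem:coarse}(c) with $q=0$, both the $0$-weight of $H'$ and the time for one step are
\[
 O\Bigl(\sum_A\sqrt{1+R_A}\Bigr)
 =O\Bigl(\frac nK\sqrt{K\log K}+\frac n{\sqrt K}\Bigr)=O(nK^{-1/3}).
\]
Here the larger pieces are counted by Lemma~\ref{lem:hier}.

By Lemmas~\ref{lem:dual} and~\ref{lem:cap}, the initial gap is at most the optimal length of the tree. The embedding of the feasibility test shows that this length is at most $n2^{m+2}$. The gap of an integral state is a multiple of $1/2$, so it is zero after $O(L)$ steps. We realize the final state by a circulation and finish as in Theorem~\ref{thm:main}. The total time is
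\[
 O\bigl(n\log\log n+nK^{22}+nLK^{-1/3}\bigr)=O(nL^{68/69}),
\]
and $68/69<0.99$. \qed
\end{proof}

It remains open whether linear time is possible. Our reduction to circulations uses the $\ell_1$ metric in two dimensions and the fact that all restricted paths start at the root. Other metrics, and restrictions between arbitrary pairs of terminals, are not covered.

\end{document}
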